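# On the intersection property and minimax theorems on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bounded subsets $Z$ of a Hilbert space on which the intersection property of $k$ functions from the class $\Phi_{lsc}$ is a criterion for the minimax equality. This is the case if and only if, for every closed ball $B$, the set $\overline{\operatorname{conv}}\,Z\setminus B$ is empty or $(k-2)$-connected. No compactness is assumed. For closed subsets of a sphere the convex hull can be omitted. An analogous theorem holds on compact metric spaces, for linear classes $\Phi$ which generate all continuous functions. In these settings the connectedness assumptions of topological minimax theorems are therefore necessary. The proofs rest on a deformation theorem for maps of cubes into convex sets.

## 1 Introduction

Consider a nonempty set $Z$, a convex subset $Y$ of a real vector space and a function $a:Z\times Y\to\bar{\mathbb R}:=\mathbb R\cup\{+\infty\}$. We study the minimax equality
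$$
\sup_{y\in Y}\inf_{x\in Z}a(x,y)=\inf_{x\in Z}\sup_{y\in Y}a(x,y). \tag{1.1}
$$

We use the language of abstract convexity [18]. Given a class $\Phi$ of real functions on $Z$ and $f:Z\to\bar{\mathbb R}$, put $\operatorname{supp}f:=\{\varphi\in\Phi:\varphi\le f\}$. The function $f$ is *$\Phi$-convex* if it is the pointwise supremum of $\operatorname{supp}f$. By a *$\Phi$-subgradient* of $f$ we mean an element of $\operatorname{supp}f$ which equals $f$ at some point. We write $[\varphi<\alpha]_Z:=\{x\in Z:\varphi(x)<\alpha\}$. Throughout, $k\ge2$ is an integer.

**Definition 1.1** ([4] for $k=2$). Functions $\varphi_1,\dots,\varphi_k$ have the *intersection property on $Z$ at the level* $\alpha\in\mathbb R$ if
$$[\varphi_1<\alpha]_Z\cap\dots\cap[\varphi_k<\alpha]_Z=\emptyset.$$

On a real Hilbert space $X$ we consider the class $\Phi_{conv}$ of continuous affine functions and the class
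$$
\Phi_{lsc}:=\{x\mapsto -b\|x\|^2+\langle\ell,x\rangle+c\ :\ b\ge0,\ \ell\in X,\ c\in\mathbb R\}.
$$
The same symbols denote their restrictions to subsets of $X$. Our starting point is a result of Bednarczuk and Syga.

**Theorem 1.2** ([4], Theorems 6.1 and 6.3). *Let $Y$ be a vector space. Let $a:X\times Y\to\bar{\mathbb R}$ be proper $\Phi_{lsc}$-convex in $x$ and concave in $y$, and put $\beta:=\inf_X\sup_Ya$. For $Z\subset X$ consider the condition*

$(I_Z)$ *for each $\alpha<\beta$ there are $y_1,y_2\in Y$ and $\Phi_{lsc}$-subgradients of $a(\cdot,y_1)$ and $a(\cdot,y_2)$ with the intersection property on $Z$ at the level $\alpha$.*

*Then $(I_X)$ implies the minimax equality on $X\times Y$, and this equality implies $(I_Z)$ for all bounded $Z$.*

On bounded sets the intersection property thus appears only as a necessary condition. We ask on which bounded sets $Z$ it is sufficient for (1.1).

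**Definition 1.3.** The *$k$-function criterion* holds for $(Z,\Phi)$ if, for every convex $Y$ and every $a:Z\times Y\to\bar{\mathbb R}$ which is $\Phi$-convex in $x$ and concave in $y$, the equality (1.1) is equivalent to the following condition: for each $\alpha<\inf_Z\sup_Ya$ there are $y_i\in Y$ and $\varphi_i\in\operatorname{supp}a(\cdot,y_i)$, $i=1,\dots,k$, with the intersection property on $Z$ at the level $\alpha$.

The answer is topological. For bounded $Z\subset X$, the criterion holds for $(Z,\Phi_{lsc})$ exactly when removing any closed ball from $\overline{\operatorname{conv}}\,Z$ leaves an empty or $(k-2)$-connected set (Theorem 7.1). Theorem 7.2 gives the corresponding result for subsets of spheres and for abstract classes $\Phi$. For example, the two-function criterion holds for $\Phi_{lsc}$ on a compact planar set only if its convex hull is a disc or a point. We also determine what the necessary condition of Theorem 1.2 characterizes (Theorem 7.8).

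That connectedness of level sets *suffices* for minimax theorems is an idea of Wu [20], developed by many authors, see e.g. [17] and, for contractible level sets, [13]. Our contribution is the converse. The necessary and sufficient conditions known to us are of a different kind. Syga [19] treats arbitrary sets by strengthening the intersection property. Kindler [8] allows the topologies to be chosen to fit the problem. De Lara and Hiriart-Urruty [6] characterize the S-procedure for a fixed tuple of functions by hulls of its image. For two quadratic functions on $\mathbb R^n$, convexity of the joint range is characterized by separation of level sets in [15]. Convexity of joint ranges of functions like those in $\Phi_{lsc}$ is proved, under conditions on the dimension, in [2, 3].

The closest geometric results are the theorems of Larman and Rogers [11, 12] and Larman [10] on paths in the one-skeleton of a compact convex set. They are related to the case of two functions on a compact set. For $k=2$ our condition is a one-sided form of Banchoff's spherical two-piece property [1], and for polyhedra the relation between such properties and skeletons is known from the theory of tight maps [9]. We are not aware of an earlier general converse for $k\ge3$ or for noncompact sets.

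Section 2 reduces the criterion to a property of $k$-tuples from $\Phi$, and Section 3 derives this property from connectedness. Section 4 contains the deformation theorem. It is applied to $\Phi_{lsc}$ in Section 5 and to $\Phi_{conv}$ in Section 6. The main results are collected in Section 7.

## 2 The property $(M_k)$

Let $\Delta_k$ be the simplex of probability vectors in $\mathbb R^k$, and put $\varphi_\lambda:=\sum_i\lambda_i\varphi_i$ for $\lambda\in\Delta_k$. In this section $\Phi$ is a convex cone of bounded functions on $Z$ which contains the constants. We say that $(Z,\Phi)$ has *property* $(M_k)$ if
$$
\inf_{Z}\max_{i}\varphi_i=\max_{\lambda\in\Delta_k}\inf_Z\varphi_\lambda\qquad\text{for all }\varphi_1,\dots,\varphi_k\in\Phi. \tag{2.1}
$$
The inequality $\ge$ always holds.

**Proposition 2.1.** *The $k$-function criterion holds for $(Z,\Phi)$ if and only if $(Z,\Phi)$ has $(M_k)$.*

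**Proof.** If (1.1) holds and $\alpha<\inf_Z\sup_Ya$, then the constant $\alpha$ belongs to some $\operatorname{supp}a(\cdot,y)$. So the condition in Definition 1.3 is always necessary.

Assume $(M_k)$, and let $\varphi_i\in\operatorname{supp}a(\cdot,y_i)$ have the intersection property at the level $\alpha$. Then $\varphi_\lambda\ge\alpha$ for some $\lambda$, and $a(\cdot,\sum_i\lambda_iy_i)\ge\alpha$ by concavity. So the condition is sufficient.

Conversely, the function $a(x,\lambda):=\varphi_\lambda(x)$ on $Z\times\Delta_k$ satisfies the condition, with the vertices of $\Delta_k$ as $y_1,\dots,y_k$. For this function (1.1) is (2.1). ∎

In the last step $\varphi_i=a(\cdot,y_i)$. Hence, when $(M_k)$ fails, the condition remains insufficient even if the $\varphi_i$ are required to be subgradients.

**Proposition 2.2.** *Let $W$ be a nonempty bounded subset of a Hilbert space $E$, let $K:=\overline{\operatorname{conv}}\,W$ and let $\Phi\subset\Phi_{conv}$. Then $(W,\Phi)$ has $(M_k)$ if and only if any $f_1,\dots,f_k\in\Phi$ which are simultaneously negative at a point of $K$ are simultaneously negative at a point of $W$.*

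**Proof.** We have $\inf_Wf_\lambda=\inf_Kf_\lambda$. The classical minimax theorem, applied to $\Delta_k$ and the closure of $(f_1,\dots,f_k)(K)$, gives
$$
\max_{\lambda\in\Delta_k}\inf_Wf_\lambda=\inf_K\max_if_i. \tag{2.2}
$$
Thus $(M_k)$ says that $\max_if_i$ has the same infimum on $W$ and on $K$. Since constants can be added to the $f_i$, the assertion follows. ∎

To apply this to $\Phi_{lsc}$ we take $E:=X\times\mathbb R$ and put
$$
\hat x:=(x,\|x\|^2),\qquad \hat Z:=\{\hat z:z\in Z\},\qquad\hat\varphi(x,t):=-bt+\langle\ell,x\rangle+c,
$$
so that $\hat\varphi(\hat x)=\varphi(x)$. For a convex combination $x=\sum_j\tau_jz_j$ we have $\sum_j\tau_j\|z_j\|^2-\|x\|^2=\sum_j\tau_j\|z_j-x\|^2$. Therefore
$$
\operatorname{dist}(x,Z)^2\le t-\|x\|^2\qquad\text{for }(x,t)\in\overline{\operatorname{conv}}\,\hat Z. \tag{2.3}
$$
We denote by $P_V$ the orthogonal projection onto $V$.

**Proposition 2.3.** *Let $\varepsilon>0$.*

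*(a) Let $W\subset E$ be bounded and let $(W,\Phi_{conv})$ have $(M_k)$. For $u\in\overline{\operatorname{conv}}\,W$, $\xi\in E$ and a subspace $V\subset E$ with $\dim V\le k-1$ there is $w\in W$ such that*
$$\langle\xi,w-u\rangle>-\varepsilon,\qquad \|P_V(w-u)\|<\varepsilon.$$

*(b) Let $Z\subset X$ be bounded and let $(Z,\Phi_{lsc})$ have $(M_k)$. For $u=(x,t)\in\overline{\operatorname{conv}}\,\hat Z$, $\xi\in X\times[0,\infty)$ and a subspace $V\subset X$ with $\dim V\le k-1$ there is $z\in Z$ such that*
$$\langle\xi,\hat z-u\rangle>-\varepsilon,\qquad \|P_V(z-x)\|<\varepsilon.$$

**Proof.** (a) Let $e_1,\dots,e_k$ list, possibly with repetitions, the vertices of a simplex in $V$ containing the unit ball of $V$. Then $\max_i\langle e_i,\cdot\rangle\ge\|P_V(\cdot)\|$. For $N>0$ the functions $\langle Ne_i-\xi,\cdot-u\rangle-\varepsilon$ are negative at $u$. By Proposition 2.2 they are all negative at some $w\in W$, so
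$$N\|P_V(w-u)\|<\langle\xi,w-u\rangle+\varepsilon.$$
The right-hand side is positive and is bounded independently of $N$. It remains to take $N$ large.

(b) Repeat the argument with $W=\hat Z$ and the subspace $V\times\{0\}$. The functions used are of the form $\hat\varphi$ with $\varphi\in\Phi_{lsc}$. ∎

## 3 The intersection property via connectedness

Let $I^m:=[0,1]^m$. A topological space is *$n$-connected* if it is nonempty and every continuous map of $\partial I^m$ into it, $1\le m\le n+1$, extends continuously to $I^m$.

Fix a field, and let $\tilde H_j$ denote reduced singular homology over this field. The group $\tilde H_{-1}$ vanishes exactly for nonempty spaces. A space is *$n$-acyclic* if $\tilde H_j=0$ for $-1\le j\le n$. By the Hurewicz theorem, $n$-connected spaces are $n$-acyclic.

The next theorem belongs to the known, sufficient, direction. We prove it by the bisection argument familiar from the Jordan–Brouwer theorem (cf. [7], Proposition 2B.1).

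**Theorem 3.1.** *Let $Z$ be a topological space and let $\Phi$, as in Section 2, consist of continuous functions. If every nonempty set $[\varphi<\alpha]_Z$, $\varphi\in\Phi$, is $(k-2)$-acyclic, then $(Z,\Phi)$ has $(M_k)$.*

**Proof.** Let $\varphi_1,\dots,\varphi_k\in\Phi$ and $\alpha>\max_\lambda\inf_Z\varphi_\lambda$. We claim that, for $1\le p\le k$, every intersection of $p$ sets of the form $[\varphi_\lambda<\alpha]_Z$ is $(k-1-p)$-acyclic. For $p=k$ this gives $\inf_Z\max_i\varphi_i<\alpha$, as required.

For $p=1$ the claim is the assumption. Suppose it holds for some $p<k$. Let $T$ be an intersection of $p-1$ such sets, with $T=Z$ if $p=1$. Let $\psi_0,\psi_1$ be two of the functions $\varphi_\lambda$, and put $\psi_r:=(1-r)\psi_0+r\psi_1$. For a closed interval $J\subset[0,1]$ define
$$\Omega_J:=\{x\in T:\psi_r(x)<\alpha\text{ for all }r\in J\}.$$
Only the endpoints of $J$ matter, so $\Omega_J$ is open. If the midpoint $r$ divides $J$ into $J'$ and $J''$, then
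$$\Omega_{J'}\cap\Omega_{J''}=\Omega_J,\qquad \Omega_{J'}\cup\Omega_{J''}=\Omega_{\{r\}}.$$

Let $-1\le j\le k-2-p$. Since $\tilde H_{j+1}(\Omega_{\{r\}})=0$, the Mayer–Vietoris sequence shows that $\tilde H_j(\Omega_J)$ injects into $\tilde H_j(\Omega_{J'})\oplus\tilde H_j(\Omega_{J''})$. A nonzero class in $\tilde H_j(\Omega_{[0,1]})$ would therefore remain nonzero in all $\Omega_{J_n}$, for some nested intervals $J_n$ shrinking to a point $r$. The open sets $\Omega_{J_n}$ increase to $\Omega_{\{r\}}$, where the class vanishes. Singular chains have compact supports, so the class vanishes in some $\Omega_{J_n}$. This contradiction proves the claim for $p+1$. ∎

## 4 A deformation theorem

In this section $K$ is a nonempty bounded convex subset of a Hilbert space $E$, $m\ge1$ and $d>0$.

**Definition 4.1.** A pair $(u,\xi)\in K\times E$ is *$(m,d)$-wide* if for every subspace $V\subset E$ with $\dim V\le m$ and every $\varepsilon>0$ there is $y\in K$ such that
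$$\langle\xi,y-u\rangle>-\varepsilon,\qquad\operatorname{dist}(y-u,V)\ge d.$$

We first show that an $m$-parameter family of wide pairs can be moved continuously by a definite distance, with arbitrarily small loss in the direction $\xi$. This is a quantitative statement in the spirit of selections avoiding a set [14].

**Proposition 4.2.** *There is $\rho>0$, depending only on $m$, $d$ and $\operatorname{diam}K$, with the following property. Let $\gamma:I^m\to K$ and $\xi:I^m\to E$ be continuous. Let $S\subset U\subset I^m$, where $S$ is compact and $U$ is relatively open, and let $(\gamma(s),\xi(s))$ be $(m,d)$-wide for all $s\in U$. Then for every $\varepsilon>0$ there is a continuous $\gamma':I^m\to K$ such that*
$$
\gamma'=\gamma\ \text{ off }U,\qquad\langle\xi,\gamma'-\gamma\rangle>-\varepsilon\ \text{ on }I^m,\qquad\|\gamma'-\gamma\|\ge\rho\ \text{ on }S.
$$

**Proof.** Put
$$D:=1+\operatorname{diam}K,\qquad N:=2^mm!,\qquad\eta:=\frac d{4N^2},\qquad\rho:=\frac{\eta^{m+1}}{2(m+1)D^m}.$$
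Divide $I^m$ into $n^m$ equal cubes, and triangulate each of them in the standard way into $m!$ simplices. Below, "simplex" means an $m$-simplex of this triangulation. Every vertex belongs to at most $N$ simplices. Call a vertex *active* if it belongs to a simplex meeting $S$. For large $n$, all simplices containing an active vertex lie in $U$.

We order the active vertices and successively choose vectors $w_p$ such that
$$
\gamma(p)+w_p\in K,\qquad\langle\xi(p),w_p\rangle\ge-\varepsilon/2,\qquad\operatorname{dist}(w_p,V_{p,\sigma})\ge\eta \tag{4.1}
$$
for every simplex $\sigma\ni p$. Here $V_{p,\sigma}$ is the span of the vectors already chosen at vertices of $\sigma$, so $\dim V_{p,\sigma}\le m$.

To choose $w_p$, take for each $\sigma\ni p$ a point $y_\sigma\in K$ with
$$\langle\xi(p),y_\sigma-\gamma(p)\rangle>-\varepsilon/2,\qquad \operatorname{dist}(y_\sigma-\gamma(p),V_{p,\sigma})\ge d.$$
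Every vector
$$w=\frac1N\sum_{\sigma\ni p}\tau_\sigma\,(y_\sigma-\gamma(p)),\qquad \tau_\sigma\in[0,1],$$
satisfies the first two conditions in (4.1). Fix $\sigma$ and all parameters except $\tau_\sigma$. Any two values of $\tau_\sigma$ for which $\operatorname{dist}(w,V_{p,\sigma})<\eta$ differ by less than $2\eta N/d=1/(2N)$. By Fubini's theorem, the parameters for which the third condition fails for some $\sigma$ form a set of measure at most $1/2$. Hence $w_p$ exists.

Let $b_p$ be the piecewise affine function equal to $1$ at $p$ and to $0$ at the other vertices. Define
$$\gamma'(s):=\gamma(s)+\sum_{p\text{ active}}b_p(s)\big(\gamma(p)+w_p-\gamma(s)\big).$$
This is a convex combination of points of $K$, and $\gamma'=\gamma$ off $U$. Put $w(s):=\sum_{p\text{ active}}b_p(s)w_p$. The maps $\gamma$ and $\xi$ are uniformly continuous and $\|w_p\|\le D$. So, for large $n$,
$$\|\gamma'-\gamma-w\|\le\rho\quad\text{and}\quad\langle\xi,\gamma'-\gamma\rangle>-\varepsilon\quad\text{on }I^m.$$

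Let $s\in S$ lie in the simplex with vertices $p_0,\dots,p_m$. All of them are active. By (4.1), the parallelepiped spanned by $w_{p_0},\dots,w_{p_m}$ has $(m+1)$-dimensional volume at least $\eta^{m+1}$. Replacing $w_{p_i}$ by $w(s)$ multiplies this volume by $b_{p_i}(s)$, whence
$$b_{p_i}(s)\,\eta^{m+1}\le\|w(s)\|D^m.$$
Summation over $i$ gives $\|w(s)\|\ge2\rho$. Thus $\|\gamma'(s)-\gamma(s)\|\ge\rho$. ∎

By a *continuous affine family* we mean functions $A_s(u)=\langle\zeta(s),u\rangle+c(s)$, $s\in I^m$, with $\zeta$ and $c$ continuous.

**Theorem 4.3.** *Let $\mu,\delta,\Theta>0$. Let $v:E\to\mathbb R$ be a $C^1$ function, Lipschitz on $K$, such that $v+\mu\|\cdot\|^2$ is concave. Let $(A_s)$ be a continuous affine family. Assume that*
$$
\big(u,\ \zeta(s)-\theta\nabla v(u)\big)\text{ is }(m,d)\text{-wide whenever }s\in I^m,\ 0<\theta\le\Theta,\ u\in K,\ v(u)>\delta. \tag{4.2}
$$
*Let $\gamma_0:I^m\to K$ be continuous, with $A_s(\gamma_0(s))>0$ on $I^m$ and $v\circ\gamma_0\le\delta$ on $\partial I^m$. Then there is a continuous $\gamma:I^m\to K$, equal to $\gamma_0$ on $\partial I^m$, such that*
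$$A_s(\gamma(s))>\Theta\,\big(v(\gamma(s))-3\delta\big)\qquad\text{for all }s\in I^m.$$

**Proof.** The concavity assumption gives
$$
v(u')\le v(u)+\langle\nabla v(u),u'-u\rangle-\mu\|u'-u\|^2. \tag{4.3}
$$
Put $Q_\theta(s,u):=A_s(u)-\theta(v(u)-3\delta)$. Call $\theta$ *attainable* if some continuous $\gamma:I^m\to K$, equal to $\gamma_0$ on $\partial I^m$, satisfies $Q_\theta(s,\gamma(s))>0$ for all $s$. By compactness of $I^m$, the map $\gamma_0$ shows that some $\theta_0\in(0,\Theta]$ is attainable.

Let $L>0$ be a Lipschitz constant of $v$ on $K$, let $\rho$ be given by Proposition 4.2, and put
$$\rho_1:=\min\{\rho,\delta/L\},\qquad M:=1+\sup_K|v|,\qquad\tau:=\theta_0\mu\rho_1^2/M.$$
It suffices to show that if $\theta\in[\theta_0,\Theta]$ is attainable, then so is every $\theta'\in[\theta,\theta+\tau]$. Indeed, $\Theta$ is then reached in finitely many steps.

Let $\gamma$ correspond to $\theta$. Apply Proposition 4.2 with
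$$U:=\{v\circ\gamma>\delta\},\quad S:=\{v\circ\gamma\ge2\delta\},\quad\xi:=\zeta-\theta\nabla v\circ\gamma,\quad\varepsilon:=\min_sQ_\theta(s,\gamma(s)).$$
The resulting map $\gamma'$ equals $\gamma_0$ on $\partial I^m$, because $U\cap\partial I^m=\emptyset$. By (4.3), omitting the argument $s$ of the maps,
$$
Q_\theta(s,\gamma')\ge Q_\theta(s,\gamma)+\langle\xi,\gamma'-\gamma\rangle+\theta\mu\|\gamma'-\gamma\|^2>\theta_0\mu\|\gamma'-\gamma\|^2 .
$$

Fix $s$. If $v(\gamma'(s))\le3\delta$, then $Q_{\theta'}(s,\gamma'(s))\ge Q_\theta(s,\gamma'(s))>0$. If $v(\gamma'(s))>3\delta$, then either $s\in S$ or $v(\gamma'(s))-v(\gamma(s))>\delta$. In both cases $\|\gamma'(s)-\gamma(s)\|\ge\rho_1$, and so
$$Q_{\theta'}(s,\gamma'(s))>\theta_0\mu\rho_1^2-\tau M=0.$$
Hence $\theta'$ is attainable. ∎

## 5 The intersection property for $\Phi_{lsc}$

In this section $(M_k)$ refers to the class $\Phi_{lsc}$. We denote by $B(q,r)$ the closed ball with centre $q$ and radius $r\ge0$.

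**Proposition 5.1.** *A nonempty bounded set $Z\subset X$ has $(M_k)$ if and only if $C:=\overline{\operatorname{conv}}\,Z$ has $(M_k)$.*

**Proof.** Functions from $\Phi_{lsc}$ are concave and continuous, so the right-hand side of (2.1) is the same for $Z$ and for $C$. The left-hand side can only decrease on passing to $C$. Hence $(M_k)$ passes from $Z$ to $C$.

Assume that $C$ has $(M_k)$, and let $C\subset B(0,R)$. Put $K:=\overline{\operatorname{conv}}\,\hat Z$. Let $\varphi_1,\dots,\varphi_k\in\Phi_{lsc}$ be such that $G:=\max_i\hat\varphi_i$ is negative somewhere on $K$. By Proposition 2.2, we have to find $z\in Z$ with $G(\hat z)<0$.

We replace each $\varphi_i$ by $\varphi_i+\eta(R^2-\|\cdot\|^2)$, which is not smaller on $Z$. For the new $G$ we put $H(x,t):=G(x,t)+\eta(R^2-\|x\|^2)$. We take $\eta>0$ so small that $\nu:=\inf_KH<0$. Now
$$
G(x,t')\ge G(x,t)+\eta(t-t')\qquad\text{for }t'\le t. \tag{5.1}
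$$
For every $z\in C$ there is $t\ge\|z\|^2$ with $(z,t)\in K$. Hence $H(\hat z)\ge\nu$ for all $z\in C$.

Choose $u_n=(x_n,t_n)\in K$ with $H(u_n)\to\nu$. Since $K\subset\overline{\operatorname{conv}}\,\hat C$, Proposition 2.2 applies on $C$ to the functions $\varphi_i-2\eta\langle x_n,\cdot-x_n\rangle-G(u_n)-1/n$. It gives $z_n\in C$ with
$$
G(\hat z_n)<G(u_n)+2\eta\langle x_n,z_n-x_n\rangle+1/n. \tag{5.2}
$$
Consequently
$$\nu\le H(\hat z_n)<H(u_n)+1/n-\eta\|z_n-x_n\|^2,$$
so $z_n-x_n\to0$. Then (5.2) yields $G(\hat x_n)\le G(u_n)+o(1)$. By (5.1) we get $t_n-\|x_n\|^2\to0$, and by (2.3) we get $\operatorname{dist}(x_n,Z)\to0$. Since $G\le H$ on $K$, we also have $\limsup G(\hat x_n)\le\nu<0$. The function $x\mapsto G(\hat x)$ is Lipschitz on $C$, so it is negative at some point of $Z$. ∎

**Theorem 5.2.** *Let $C\subset X$ be a closed bounded convex set with $(M_k)$. Then, for every closed ball $B$, the set $C\setminus B$ is empty or $(k-2)$-connected.*

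**Proof.** The class $\Phi_{lsc}$ is invariant under translations, so we may assume that $B=B(0,r)$ and $C\subset B(0,R)$, $R>0$. Let $1\le m\le k-1$ and let $g:\partial I^m\to C\setminus B$ be continuous. Choose $\sigma>0$ with $\|g\|^2>r^2+\sigma$ on $\partial I^m$. Then choose $\kappa,\delta,\mu\in(0,1)$ such that
$$\kappa R^2+3\delta\le\sigma,\qquad\mu R^4\le\delta/2.$$
Put $K:=\overline{\operatorname{conv}}\,\hat C$, $\Theta:=1-\kappa$ and
$$A(x,t):=t-r^2-\sigma,\qquad v(x,t):=t-\|x\|^2+\mu(R^4-t^2).$$
Points $(x,t)\in K$ satisfy $x\in C$ and $\|x\|^2\le t\le R^2$. The function $v+\mu\|\cdot\|^2$ is concave on $X\times\mathbb R$.

The map $s\mapsto\widehat{g(s)}$ takes values in the convex set $\{u\in K:A(u)>0\}$. It therefore extends to a continuous map $\gamma_0$ of $I^m$ into this set. On $\partial I^m$ we have $v\circ\gamma_0\le\delta/2$.

We verify (4.2) for the constant family $A_s=A$, with $d:=\kappa\delta/(32R)$. Let $u=(x,t)\in K$, $v(u)>\delta$ and $0<\theta\le\Theta$. Then $t-\|x\|^2>\delta/2$ and
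$$\xi:=\nabla(A-\theta v)(u)=(2\theta x,b),\qquad b:=1-\theta+2\theta\mu t\ge\kappa.$$
Let $V\subset X\times\mathbb R$ be a subspace with $\dim V\le m$, and let $V'$ be its projection to $X$. It is enough to consider $0<\varepsilon\le\min\{d,\kappa\delta/4\}$. Proposition 2.3(b) gives $z\in C$ with $\|P_{V'}(z-x)\|<\varepsilon$ and
$$-\varepsilon<\langle\xi,\hat z-u\rangle\le2R\|z-x\|+b\big(2R\|z-x\|-\delta/2\big).$$
Dividing by $b$, we obtain $(4R/\kappa)\|z-x\|\ge\delta/4$, that is, $\|z-x\|\ge2d$. Hence
$$\operatorname{dist}(\hat z-u,V)\ge\operatorname{dist}(z-x,V')\ge d,$$
and (4.2) holds.

Theorem 4.3 now gives a continuous map $\gamma=(x,t):I^m\to K$, equal to $\gamma_0$ on $\partial I^m$, with
$$t-r^2-\sigma>\Theta(t-\|x\|^2)-3\delta.$$
It follows that
$$\|x\|^2\ge\Theta\|x\|^2>r^2+\sigma-\kappa R^2-3\delta\ge r^2.$$
Thus $s\mapsto x(s)$ is an extension of $g$ with values in $C\setminus B$. ∎

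## 6 The intersection property for $\Phi_{conv}$

Here we obtain connectedness of the set itself rather than of its convex hull. Let $W$ be a nonempty closed bounded subset of a Hilbert space $E$. Consider the condition

$(R)$ for every $\delta>0$ there is a concave Lipschitz $C^1$ function $h:E\to\mathbb R$ with $\|w\|^2\le h(w)\le\|w\|^2+\delta$ for all $w\in W$.

**Proposition 6.1.** *Condition $(R)$ holds if $W$ is contained in a sphere. It also holds if $W$ is compact and the restriction of $-\|\cdot\|^2$ to $W$ is $\Phi_{conv}$-convex.*

**Proof.** On a sphere $\|\cdot\|^2$ coincides with an affine function. In the second case, compactness gives $h_1,\dots,h_n\in\Phi_{conv}$ with $\|\cdot\|^2\le\min_jh_j\le\|\cdot\|^2+\delta/2$ on $W$. The function
$$h:=-\frac1N\log\Big(\frac1n\sum_je^{-Nh_j}\Big)$$
is concave, Lipschitz and smooth. It lies between $\min_jh_j$ and $\min_jh_j+(\log n)/N$, so it suffices to take $N$ large. ∎

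**Theorem 6.2.** *If $W$ satisfies $(R)$ and $(W,\Phi_{conv})$ has $(M_k)$, then every nonempty set $[f<\alpha]_W$, $f\in\Phi_{conv}$, is $(k-2)$-connected.*

**Proof.** Let $K:=\overline{\operatorname{conv}}\,W$ and $1\le m\le k-1$. By a *gauge* we mean a function $v=h-\|\cdot\|^2$, with $h$ as in $(R)$ for some $\delta$. A gauge satisfies (4.3) with $\mu=1$. By concavity of $h$ and the identity preceding (2.3),
$$
\operatorname{dist}(u,W)^2\le v(u)\qquad\text{for }u\in K. \tag{6.1}
$$

*Step 1.* Let $(A_s)$ be a continuous affine family and let $r>0$. Let $\gamma_0:I^m\to K$ be continuous, with $\gamma_0(\partial I^m)\subset W$ and $A_s(\gamma_0(s))>0$ for all $s$. We claim that there are a gauge $v$ and a continuous $\gamma:I^m\to K$, equal to $\gamma_0$ on $\partial I^m$, such that
$$A_s(\gamma(s))>0\quad\text{and}\quad v(\gamma(s))<r^2\qquad\text{for all }s.$$

Choose $\sigma,M>0$ such that, for all $s$, we have $A_s(\gamma_0(s))>\sigma$ and $A_s\le M$ on $K$. Put $\Theta:=M/r^2$ and $\delta:=\sigma/(3\Theta)$. Take a gauge $v$ with $v\le\delta/2$ on $W$, and let $L>0$ be a Lipschitz constant of $v$ on $K$.

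If $u\in K$ and $v(u)>\delta$, then $\operatorname{dist}(u,W)\ge\delta/(2L)$. By Proposition 2.3(a), the pair $(u,\xi)$ is then $(m,\delta/(4L))$-wide for every $\xi\in E$. Theorem 4.3, applied to the family $A_s-\sigma$, gives $\gamma$ with
$$M\ge A_s(\gamma(s))>\Theta\,v(\gamma(s))\ge0.$$
This proves the claim.

*Step 2.* Let $g:\partial I^m\to[f<\alpha]_W$ be continuous. Choose $\alpha'<\alpha$ with $f\circ g<\alpha'$, and a summable sequence $r_n>0$ with $\|\nabla f\|\sum_nr_n\le\alpha-\alpha'$. Extend $g$ to a map of $I^m$ into the convex set $[f<\alpha']_K$. Step 1, with $A_s=\alpha'-f$, gives an extension $\gamma_1:I^m\to K$ of $g$ and a gauge $v_1$ such that $f\circ\gamma_1<\alpha'$ and $v_1\circ\gamma_1<r_1^2$.

Suppose that an extension $\gamma_n$ and a gauge $v_n$ with $v_n\circ\gamma_n<r_n^2$ have been found. Put
$$A_s(u):=r_n^2-v_n(\gamma_n(s))-\big\langle\nabla v_n(\gamma_n(s)),u-\gamma_n(s)\big\rangle.$$
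Then $A_s(\gamma_n(s))>0$. By (6.1) and (4.3),
$$0\le v_n(u)\le r_n^2-A_s(u)-\|u-\gamma_n(s)\|^2\qquad\text{for }u\in K.$$
Hence Step 1 gives an extension $\gamma_{n+1}$ of $g$ and a gauge $v_{n+1}$ with
$$\|\gamma_{n+1}-\gamma_n\|<r_n,\qquad v_{n+1}\circ\gamma_{n+1}<r_{n+1}^2.$$

The maps $\gamma_n$ converge uniformly to a continuous extension $\gamma$ of $g$. By (6.1) and the closedness of $W$, it takes values in $W$. By the choice of the $r_n$, it satisfies $f\circ\gamma<\alpha$. ∎

## 7 Main results

We first answer the question of Section 1.

**Theorem 7.1.** *Let $Z$ be a nonempty bounded subset of a real Hilbert space and let $k\ge2$. Then (i)–(iii) are equivalent.*

*(i) The $k$-function criterion holds for $(Z,\Phi_{lsc})$.*

*(ii) For every closed ball $B$, the set $\overline{\operatorname{conv}}\,Z\setminus B$ is empty or $(k-2)$-connected.*

*(iii) For every closed ball $B$, the set $\overline{\operatorname{conv}}\,Z\setminus B$ is empty or $(k-2)$-acyclic.*

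**Proof.** By Propositions 2.1 and 5.1, (i) is equivalent to $(M_k)$ for $C:=\overline{\operatorname{conv}}\,Z$. Theorem 5.2 gives (i)⇒(ii), and the Hurewicz theorem gives (ii)⇒(iii). Each set $[\varphi<\alpha]_C$, $\varphi\in\Phi_{lsc}$, is convex or of the form $C\setminus B$. So Theorem 3.1 gives (iii)⇒(i). ∎

**Theorem 7.2.** *Let $k\ge2$ and let $Z\neq\emptyset$. Assume one of the following.*

*(a) $Z$ is a closed subset of a sphere in a real Hilbert space, and $\Phi=\Phi_{lsc}$.*

*(b) $Z$ is a compact metric space, $\Phi$ is a linear subspace of $C(Z)$ containing the constants, and every continuous function on $Z$ is $\Phi$-convex.*

*Then the $k$-function criterion holds for $(Z,\Phi)$ if and only if every nonempty set $[\varphi<\alpha]_Z$, $\varphi\in\Phi$, is $(k-2)$-connected. The same is true with "acyclic" in place of "connected".*

**Proof.** By Proposition 2.1 and Theorem 3.1, it remains to derive $(k-2)$-connectedness from $(M_k)$. In case (a) the classes $\Phi_{lsc}$ and $\Phi_{conv}$ have the same restrictions to $Z$, so Proposition 6.1 and Theorem 6.2 apply.

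In case (b) fix $\varphi\in\Phi$. Choose a sequence $(\psi_n)$ which is dense in the unit ball of $\Phi$ and whose span contains $\varphi$. The class $\Phi$ separates the points of $Z$, so $J(z):=(2^{-n}\psi_n(z))_n$ is a homeomorphism of $Z$ onto a compact set $W\subset\ell_2$.

The class $\{f\circ J:f\in\Phi_{conv}\}$ contains $\varphi$ and has the same uniform closure as $\Phi$. For linear classes containing the constants, both $(M_k)$ and abstract convexity depend only on the uniform closure. Thus $(W,\Phi_{conv})$ has $(M_k)$, and $W$ satisfies $(R)$ by Proposition 6.1. Theorem 6.2 completes the proof. ∎

Connectedness is the traditional tool for proving convexity of joint ranges, as in the Toeplitz–Hausdorff theorem. Theorem 7.2 gives a converse.

**Corollary 7.3.** *Let $Z$ be a nonempty closed subset of a sphere in $X$.*

*(a) If $\overline{T(Z)}$ is convex for every bounded linear $T:X\to\mathbb R^k$, then $Z$ and all its nonempty intersections with open half-spaces are $(k-2)$-connected.*

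*(b) The sets $\overline{T(Z)}$ are convex for all bounded linear $T$ of finite rank if and only if all these intersections are $n$-connected for every $n$.*

**Proof.** The assumption in (a) and the classical minimax theorem give $(M_k)$, so Proposition 2.1 and Theorem 7.2 apply. This also proves one implication in (b).

For the other implication, $Z$ has $(M_k)$ for every $k$ by Theorem 3.1. Proposition 2.3(a), with $\xi=0$ and $V=(\ker T)^\perp$, shows that $T(Z)$ is dense in $T(\overline{\operatorname{conv}}\,Z)$. ∎

For example, $SO(n)$, $n\ge3$, has a nonconvex three-dimensional linear image ([16], Theorem 7). By Corollary 7.3, so does every closed subset of a sphere which is not simply connected.

In finite dimensions the criterion has a geometric description. For compact $Z\subset\mathbb R^n$ and $q\in\mathbb R^n$, let $F(q)$ be the set of points of $Z$ farthest from $q$.

**Theorem 7.4.** *Let $Z\subset\mathbb R^n$ be nonempty and compact. The $k$-function criterion holds for $(Z,\Phi_{lsc})$ if and only if no set $\operatorname{conv}F(q)$ has a face $G$, proper or not, with $1\le\dim G\le k-1$.*

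**Proof.** Assume $(M_k)$. We first show that $(M_k)$ passes to the set $Z'$ of minimizers on $Z$ of any $\psi\in\Phi_{lsc}$. We may suppose that $\min_Z\psi=0$. If $\alpha<\min_{Z'}\max_i\varphi_i$, then by compactness $\max_i(\varphi_i+N\psi)\ge\alpha$ on $Z$ for large $N$. Hence $\varphi_\lambda+N\psi\ge\alpha$ on $Z$ for some $\lambda$, and $\varphi_\lambda\ge\alpha$ on $Z'$.

In particular $F(q)$ has $(M_k)$. Every nonempty face $G$ of $\operatorname{conv}F(q)$ is reached by passing to an exposed face finitely many times. So $G\cap F(q)$ has $(M_k)$, and its convex hull is $G$. If $\dim G\le k-1$, then Proposition 2.3(a), with $\xi=0$ and $V=\operatorname{span}(G-G)$, gives $G\subset F(q)$. A sphere contains no segment, so $G$ is a point.

Conversely, assume that there are no such faces. Let $\hat\varphi_1,\dots,\hat\varphi_k$ be simultaneously negative at a point of $K:=\operatorname{conv}\hat Z$, and let $Z\subset B(0,R)$. After adding $\eta(R^2-\|\cdot\|^2)$ with a small $\eta>0$ and multiplying by positive constants, we may assume that each $\varphi_i$ has the quadratic term $-\|x\|^2$.

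Let $u=(x,t)$ minimize $\max_i\hat\varphi_i$ on $K$, with value $\nu<0$. By (2.2), $\min_Z\varphi_\lambda=\nu$ for some $\lambda$. The minimizers of $\varphi_\lambda$ on $Z$ form a set $F(q)$. Since $\hat\varphi_\lambda(u)\le\nu$, we have $\hat\varphi_\lambda(u)=\nu$ and $x\in\operatorname{conv}F(q)$.

The functions $f_i:=\varphi_i-\varphi_\lambda$ are affine and $\sum_i\lambda_if_i=0$. Hence
$$P:=\{x':f_i(x')=f_i(x)\text{ for all }i\}$$
has codimension at most $k-1$. An extreme point $z$ of $P\cap\operatorname{conv}F(q)$ lies in the relative interior of a face of $\operatorname{conv}F(q)$ of dimension at most $k-1$. This face is a point, so $z\in F(q)$. Then $\varphi_i(z)=\nu+f_i(x)=\hat\varphi_i(u)<0$ for all $i$, and Proposition 2.2 gives $(M_k)$. ∎

**Corollary 7.5.** *Let $Z\subset\mathbb R^n$ be compact, with more than one point. If the $k$-function criterion holds for $(Z,\Phi_{lsc})$, then $Z$ contains a round sphere of dimension $k-1$. For $n=k$ the criterion holds if and only if $\operatorname{conv}Z$ is a ball.*

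**Proof.** Let $B=B(q,r)$ be the smallest ball containing $Z$. Then $F(q)$ has at least two points. Let $G$ be a face of $\operatorname{conv}F(q)$ of least positive dimension. By Theorem 7.4, $\dim G\ge k$. The proper faces of $G$ are points, so its relative boundary lies in $F(q)\subset Z\cap\partial B$. Therefore $G=B\cap\operatorname{aff}G$, which proves the first assertion. For $n=k$ we get $\operatorname{conv}Z=B$.

Conversely, if $\operatorname{conv}Z$ is a ball, then every $F(q)$ is a point or the whole boundary sphere, and Theorem 7.4 applies. ∎

**Example 7.6.** For a solid torus of revolution in $\mathbb R^3$, every $F(q)$ is a point or a circle. So the two-function criterion holds and the three-function criterion fails. On a polytope of positive dimension even the two-function criterion fails.

**Remark 7.7.** A circle together with its centre has $(M_2)$ for $\Phi_{lsc}$, and hence for $\Phi_{conv}$, but it is disconnected. So the convex hull cannot be omitted in Theorem 7.1, and the $\Phi$-convexity assumption cannot be omitted in Theorem 7.2(b).

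Finally we return to Theorem 1.2. Its necessary condition says that an arbitrarily small quadratic regularization raises the dual value to at least $\beta$.

**Theorem 7.8.** *In the setting of Theorem 1.2, let $\dim X\ge2$ and $\beta\in\mathbb R$. Then $(I_Z)$ holds for all bounded $Z$ if and only if*
$$
\sup_{y\in Y}\inf_{x\in X}\big(a(x,y)+\varepsilon\|x\|^2\big)\ge\beta\qquad\text{for every }\varepsilon>0. \tag{7.1}
$$

**Proof.** Balls in $X$ have $(M_2)$. In finite dimensions this follows from Theorem 7.4. In infinite dimensions, take the centre to be $0$. The pair $(\varphi_1,\varphi_2)$ then has the same range on the ball as on its section by a three-dimensional subspace containing the two linear coefficients $\ell_1,\ell_2$.

Assume $(I_Z)$ for all bounded $Z$. Let $\alpha<\beta$, put $M:=\beta+1-\alpha$, and choose $x_0$ with $\sup_ya(x_0,y)\le\beta+1$. Let $R>0$. By $(M_2)$ and concavity in $y$, there are $y\in Y$ and $\varphi\in\operatorname{supp}a(\cdot,y)$ with $\varphi\ge\alpha$ on $B(x_0,R)$. Write
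$$\varphi(x_0+w)=\varphi(x_0)+\langle\ell,w\rangle-b\|w\|^2.$$
Since $\alpha\le\varphi(x_0)\le\beta+1$, we have $R\|\ell\|+bR^2\le M$. Considering the cases $\|w\|\le R$ and $\|w\|\ge R$, we get
$$a(x,y)\ge\alpha-MR^{-2}\|x-x_0\|^2\ge\alpha-2MR^{-2}\big(\|x\|^2+\|x_0\|^2\big)\qquad\text{for all }x.$$
Letting $R\to\infty$ and then $\alpha\to\beta$ gives (7.1).

Conversely, assume (7.1). Given $\varepsilon>0$, choose $y$ with $g:=a(\cdot,y)+\varepsilon\|\cdot\|^2\ge\beta-\varepsilon$. If $g$ is a proper lower semicontinuous function bounded below on a Hilbert space, then $g+\varepsilon\|\cdot-q\|^2$ attains its minimum for a dense set of points $q$ ([5], Chapter 1, Theorems 3.1 and 5.1). Take such a $q$ with $\|q\|\le1$, and let $\nu\ge\beta-\varepsilon$ be the minimum value. Then
$$\varphi:=\nu-\varepsilon\|\cdot\|^2-\varepsilon\|\cdot-q\|^2$$
is a $\Phi_{lsc}$-subgradient of $a(\cdot,y)$. For bounded $Z$ and $\alpha<\beta$ we have $\varphi\ge\alpha$ on $Z$ when $\varepsilon$ is small. So $(I_Z)$ holds, with both subgradients equal to $\varphi$. ∎

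**Example 7.9.** The function $a(x,y)=-e^y\|x\|^2$, $y\in\mathbb R$, satisfies (7.1) with $\beta=0$, while $\sup_y\inf_xa(x,y)=-\infty$. Hence the necessary condition of Theorem 1.2 is not sufficient.
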